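# WHICH FUNCTIONS HAVE A GOOD CHAIN OF THOUGHT: COVERAGE AND SEPARATION BY DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown bounded-fan-in computation can be recovered from chain-of-thought (CoT) traces when every gate sees all of its parent configurations often, and when approximate dependencies are well separated from exact ones. Natural traces can fail both conditions by an exponential margin. Which functions have *some* trace that satisfies them? We show that the obstructions lie in the inputs and final answers, and never in the intermediate computation. Every polynomial-size circuit can be rewritten, deterministically and with linear overhead, so that both conditions hold with constant parameters under every distribution that covers the constant-width patterns of inputs and answers. Logarithmically many random traces then force every consistent bounded-fan-in hypothesis to be correct on all inputs, including those outside the training support. For a Boolean function under uniform or smoothed inputs, we determine the best parameters over all traces. Up to constants, the best separation is the distance of the function from juntas, and the best coverage is the probability of its rarer answer. Both the number of traces and the width of the required patterns are optimal up to constant factors.

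## 1 INTRODUCTION

Intermediate supervision makes every efficiently computable function learnable with small error on the training distribution (Wies et al., 2023; Malach, 2024; Joshi et al., 2025). Learning a computation *exactly* is more demanding, because a step that is almost never exercised can be learned incorrectly at no cost in training.

Anonymous (2026) quantifies this difficulty in the statistical-query (SQ) model. The target there is a directed acyclic graph (DAG) of gates with fan-in at most $s$. It is recovered at a precision governed by a coverage parameter $\gamma$ and a separation parameter $\beta$. That work takes the trace as given, and bounds these parameters one example at a time.

**Given Traces versus Designed Traces.** A function has many circuits, and a teacher may choose among them. Small values of $\beta$ and $\gamma$ could therefore reflect either the task or the way its solution is written. Some computations seem to need rare events, such as a successful equality test on long strings. It is not evident that they can be carried out with no rare event in the trace.

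We show that they can. Every polynomial-size circuit has an equivalent form in which any possible configuration of a few steps is *forced* by the values of a constant number of inputs and answers. This property does not refer to a distribution. A distribution that suppresses a local configuration of the trace must also suppress a short pattern of inputs and answers, even if it is chosen with full knowledge of the circuit.

**Contributions.** For a circuit with $N$ nodes and $d$ inputs, we prove the following.

- We construct an equivalent fan-in-two DAG with $O(N)$ nodes and no additional inputs. Its local configurations are forced by input-answer patterns of width $O(1+\log(\log N/\log d))$ (Theorem 1).
- This one DAG is well conditioned under all distributions that cover those patterns. For polynomial $N$, it is learned exactly from constant-tolerance SQs or from $O(\log N)$ traces, without a full-support assumption (Theorem 2).
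- We determine the optimal $\beta$ and $\gamma$ for polynomial-size Boolean functions under uniform and smoothed inputs (Theorem 3). This identifies the functions to which the recovery theorem of Anonymous (2026) can apply with inverse-polynomial tolerance.
- We prove matching lower bounds on the number of traces and on the pattern width (Theorem 4).

## 2 RELATED WORK

**Learning from Intermediate Steps.** The use of labeled subconcepts goes back to Rivest and Sloan (1988). The universality theorems of Wies et al. (2023), Malach (2024) and Joshi et al. (2025) bound the error under the training distribution. The closest work, Anonymous (2026), obtains almost-sure recovery when $\beta$ and $\gamma$ are large, and pointwise recovery when the distribution also has full support. We construct traces with large $\beta$ and $\gamma$ for general circuits, and obtain pointwise recovery from supports of logarithmic size.

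**Exact Learning and Teaching.** György et al. (2025) argue that reasoning requires exact learning. Back de Luca et al. (2025) prove that ensembles of wide networks can execute algorithms exactly, using training vectors built to isolate each local rule. Our examples are complete executions on inputs that the teacher does not choose. Our guarantee is a teaching set in the sense of Goldman and Kearns (1995). By contrast, Back de Luca and Fountoulakis (2026) show that certifying circuits from examples is hard under minimal overparametrization.

**Private and Testable Circuits.** We take XOR sharing and multiplication by cross products from the private circuits of Ishai et al. (2003). Protecting a generator by combining independent copies is an idea from the same literature (see also Ishai et al., 2013). Our generator follows the usual route from perfect hashing to universal sets (Naor et al., 1995). Private circuits rely on secret randomness, whereas our trace is a deterministic function of a public input. Design for testability (Reddy, 1972; Hayes, 1974; Baig et al., 2023) also rewrites circuits to expose their gates, but these constructions use added control inputs and specially chosen test vectors. The ingredients we add are a routing gadget and a forcing argument, which remove the need for randomness, added inputs and chosen tests.

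## 3 PRELIMINARIES

### 3.1 Traces and Their Conditioning

Bits take values in $\{0,1\}$. The fan-in bound $s\ge2$ is fixed. A DAG $G$ has $d$ inputs, intermediate nodes, and outputs, which are sinks. Non-input nodes are called gates. For a node set $T$, let $V_T(x)$ denote its values on input $x$. The *trace* of $x$ lists the values of all nodes.

A *pattern* is an assignment to a node set $T$, and its *width* is $|T|$. It is *possible* if it equals $V_T(x)$ for some $x\in\{0,1\}^d$.

Let $X\sim D$. An SQ of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of the trace, up to error $\tau$ (Kearns, 1998). For a gate $u$ and a set $S$ of at most $s$ non-output nodes other than $u$, put
$$e(u,S):=\min_g\Pr\big(V_u\ne g(V_S)\big).$$

**Definition 1 (Separation and Coverage).** *The separation $\beta(G,D)$ is the least positive value of $e(u,S)$, or $1/2$ if there is none. The coverage $\gamma(G,D)$ is the least value of $\Pr(V_{\mathrm{par}(u)}=a)$ over all gates $u$ and all $a\in\{0,1\}^{|\mathrm{par}(u)|}$.*

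**Fact 1 (Anonymous, 2026, Theorem 1).** *Let $G$ have $N$ nodes and fan-in at most $s$. Given positive lower bounds $\beta\le\beta(G,D)$ and $\gamma\le\gamma(G,D)$, an algorithm making $O(N^{s+1})$ SQs of tolerance $\tau<\min(\beta/2^{s+1},\gamma/4)$ finds a fan-in-$s$ DAG whose trace equals that of $G$ almost surely.*

**Definition 2 (Teaching Set).** *A set $A\subseteq\{0,1\}^d$ teaches $G$ if every fan-in-$s$ DAG on the same nodes that reproduces the traces of $G$ on $A$ has the same outputs as $G$ on all of $\{0,1\}^d$.*

The competing DAG may have any edges, truth tables and topological order.

### 3.2 Motivating Example: Parity with One Exception

For an unknown $z\in\{0,1\}^d$, let
$$f_z(x):=x_1\oplus\cdots\oplus x_d\oplus\mathbf 1\{x=z\}.$$
The natural trace records the prefix parities and whether each prefix of $x$ matches $z$. Two strings $z$ that differ in the last bit give identical traces on all but two inputs. Exact learning from uniform inputs thus needs $\Omega(2^d)$ traces.

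> **Question.** *Is this cost a property of the function or of its trace? In general, how large can $\beta$ and $\gamma$ be made by rewriting the computation?*

## 4 REWRITING A CIRCUIT INTO A WELL-CONDITIONED TRACE

Let $C$ be a fan-in-two circuit with $N$ nodes, inputs included. We assume that each gate $v$ has two distinct parents $v',v''$ and has the form
$$v=v'v''\oplus\theta_1v'\oplus\theta_2v''\oplus\theta_0. \tag{1}$$
These are AND gates with optional negations. They express constants, copies and XORs, so the assumption costs only a constant factor in size.

### 4.1 The Construction

Fix $r\ge3$ and put $n:=r+1$. Implicit constants may depend on $r$ and $s$. Fix also a *pool* $B$ of inputs, which consists of all inputs unless stated otherwise.

**Step 1: Split Bits into Messages.** A *cell* receives a *payload* bit $\pi$. It has $2r$ *controls* of its own: routers $\xi_1,\dots,\xi_r$ and masks $\mu_1,\dots,\mu_r$. It computes the *messages*
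$$w_j:=\xi_j\pi\oplus\mu_j\quad(j\le r),\qquad w_n:=\pi\oplus w_1\oplus\cdots\oplus w_r. \tag{2}$$
Their XOR is $\pi$. The routers can steer all dependence on $\pi$ into any one message. Long XORs in Steps 1–3 are computed from left to right by two-input gates.

**Step 2: Compute on Shares.** Each node $v$ of $C$ is represented by shares $v_1,\dots,v_n$. An input has one cell, whose payload is that input. A gate has $n^2$ cells, indexed by $(j,l)\in[n]^2$. The payload of cell $(j,l)$ is the single gate
$$v'_jv''_l\oplus\theta_1\mathbf 1\{l=1\}v'_j\oplus\theta_2\mathbf 1\{j=1\}v''_l\oplus\theta_0\mathbf 1\{j=l=1\}. \tag{3}$$
The share $v_j$ is the XOR of the $j$th messages of the cells of $v$. The gates computing this XOR form *column* $(v,j)$, which is empty when $v$ is an input. By (1)–(3) and induction,
$$v_1\oplus\cdots\oplus v_n=v\quad\text{for all values of the controls.} \tag{4}$$

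**Step 3: Derive the Controls from the Input.** Let $M=O(N)$ be the number of controls, and put $K:=2r(r+2rn^2)$. We use the following lemma, proved in Appendix A.

**Lemma 1 (Generator).** *Let $b$ be large and $b\le M\le2^{O(b)}$. There is an explicit fan-in-two circuit on $b$ inputs with $O(M)$ gates and designated nodes $R_1,\dots,R_M$. Its inputs are divided into data bits and $\ell\le\log_2(\log M/\log b)+O(1)$ address bits. It has depth $O(\ell)$ and satisfies:*

*(a) Once the address is fixed, each $R_i$ equals one data bit, and each gate depends on at most two data bits.*

*(b) Any $K$ or fewer of the $R_i$ equal distinct data bits under some address.*

*(c) All four configurations of the parents of each gate are possible.*

Take $n$ disjoint *blocks* of $\lfloor|B|/n\rfloor$ inputs from $B$, and place a generator $R^h$ on block $h$. Control $i$ is
$$R_i^1\oplus\cdots\oplus R_i^n. \tag{5}$$
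The gates of (5) other than the last are its *partial sums*. The gates in (2), (3) and (5) are regarded as belonging to the corresponding cell.

**Step 4: Decode.** Steps 1–3 define the *split-answer* DAG $G^\circ$, whose outputs are the shares of the outputs of $C$. To obtain $G$, add a *decoder* for each output $v$ of $C$. This is a tree of XOR gates with leaves $v_1,\dots,v_n$, and its root becomes the output. Decoders are binary unless stated otherwise.

By (4), $G$ and $C$ compute the same function. Each original reasoning step remains readable as an XOR of $n$ new steps.

### 4.2 Correctness of the Construction

**Theorem 1.** *Let $d$ be sufficiently large and $N\le2^d$. There is*
$$t=O\!\left(1+\log\frac{\log N}{\log d}\right)$$
*such that every possible pattern of width at most $r$*

*(i) in $G^\circ$ is implied by an assignment to at most $t$ inputs;*

*(ii) in $G$ is implied by an assignment to at most $t$ inputs and at most $r$ outputs.*

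*Both DAGs have fan-in two, $O(N)$ nodes and depth $O(\mathrm{depth}(C)+t)$. They are constructed deterministically in polynomial time.*

In particular, $t$ is a constant when $N\le d^c$ for a fixed $c$. It remains to require that the implying assignments occur.

**Condition 1 (Input Coverage).** *Every assignment to at most $t$ inputs has probability at least $\alpha>0$.*

**Condition 2 (Endpoint Coverage).** *Every assignment to at most $t$ inputs and at most $r$ outputs of $C$ has probability at least $\alpha>0$.*

Neither condition mentions an intermediate variable, and Condition 1 does not mention the function.

**Theorem 2.** *Take $r=s+1$. The following statements hold for $G$ under every $D$ satisfying Condition 2. They also hold for $G^\circ$ under every $D$ satisfying Condition 1.*

*(i) Separation and coverage are both at least $\alpha$.*

*(ii) The support of $D$ is a teaching set. Hence the algorithm of Fact 1, with tolerance $\tau<\alpha/2^{s+1}$, is correct on every input.*

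*(iii) With probability at least $1-\eta$, a sample of $O(\alpha^{-1}\log(N/\eta))$ independent inputs from $D$ is a teaching set.*

### 4.3 Optimality

Condition 2 is sufficient but not necessary. For a broad class of distributions we can give a complete answer.

**Condition 3 (Unpredictability).** *Given all the other input bits, each input bit takes each value with probability at least $\rho>0$.*

This holds for the uniform distribution. It also holds for any distribution followed by independent bit flips of rate $\rho\le1/2$.

A *$j$-junta* is a function of at most $j$ inputs. For $f:\{0,1\}^d\to\{0,1\}$, define
$$\delta_j:=\min_{g\text{ a }j\text{-junta}}\Pr\big(f(X)\neq g(X)\big).$$
Thus $\delta_0$ is the probability of the rarer answer, and $\delta_0\ge\delta_s$.

**Theorem 3.** *For all $s,c,\rho$ there is $\alpha>0$ such that the following holds for large $d$. Let $f$ be computed by a circuit $C$ with $N\le d^c$ nodes, and let $D$ satisfy Condition 3. Suppose that $f$ is not an $s$-junta and that $\delta_0\ge\exp(-d^{1/3})$.*

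*(i) Every fan-in-$s$ DAG computing $f$, of any size, has $\beta\le\delta_s$ and $\gamma\le\delta_0$.*

*(ii) From $C$ alone one can construct $\lfloor\sqrt d\rfloor$ fan-in-$s$ DAGs computing $f$, each with $O(N)$ nodes. All but $O_{s,c,\rho}(d^{1/3})$ of them satisfy*
$$\beta\ge\min(\delta_s,\alpha/2)\qquad\text{and}\qquad\gamma\ge\alpha\delta_0/4.$$

The two optima are therefore attained simultaneously up to constants, by a random member of a list that does not depend on $D$. When $\delta_s\le\alpha/2$, the optimal separation is exactly $\delta_s$.

**Theorem 4.** *(i) If $A$ teaches some fan-in-$s$ DAG computing a Boolean function $f$, then $f$ has a fan-in-$s$ circuit with at most $2^{|A|}+1$ gates.*

*(ii) For large $d$ and $d\le N\le2^{d/2}$, there is a Boolean function $f$ with a circuit of $O(N)$ nodes such that the following holds for every fan-in-$s$ DAG computing $f$. Each teaching set has size at least $\frac12\log_2N$. If the support of every distribution satisfying Condition 2 at width $t$, for some $\alpha>0$, is a teaching set, then*
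$$(t+1)2^t=\Omega(\log N/\log d).$$

Thus the factor $\log N$ in Theorem 2 and the order of $t$ in Theorem 1 cannot be improved, even by traces of unlimited length.

## 5 SOME EXAMPLES

### 5.1 Polynomial-Size Circuits

**Corollary 1.** *Under Condition 3 with constant $\rho$, a polynomial-size Boolean function has a polynomial-size fan-in-$s$ trace with $\beta,\gamma\ge1/\mathrm{poly}(d)$ if and only if it is an $s$-junta or $\delta_s\ge1/\mathrm{poly}(d)$.*

For non-juntas this follows from Theorem 3, whose part (i) does not use the bound on $\delta_0$. For an $s$-junta, a single gate gives $\gamma\ge\rho^s$ and $\beta\ge\rho^{2s}$.

### 5.2 Parity with One Exception

**Corollary 2.** *The function $f_z$ has a trace of length $O(d)$ that is taught, with high probability, by $O(\log d)$ uniform samples from $\{0,1\}^d\setminus\{z\}$.*

Indeed, $t$ is constant, and Condition 2 holds with $\alpha=2^{-t-1}-2^{-d}$. Every training answer is an ordinary parity. Nevertheless, every consistent fan-in-$s$ DAG makes the exception at $z$, and only there.

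### 5.3 Learning from One Neighborhood

**Corollary 3.** *Let $C$ have polynomial size, and let $x^0$ be any input. Then $G^\circ$ is taught by the Hamming ball of constant radius $t$ around $x^0$. For constant $\rho\in(0,1/2]$, it is also taught, with high probability, by $O(\log d)$ copies of $x^0$ with independent bit flips of rate $\rho$.*

The ball contains every pattern on $t$ inputs, and the noisy copies satisfy Condition 1 with $\alpha=\rho^t$. The behavior of the trace near any single input therefore determines the computation everywhere.

## 6 CONCLUDING REMARKS

Rare intermediate events and near-dependencies can be removed from a computation at a constant-factor cost in length. What remains is visible in the inputs and answers. For a Boolean function under smoothed inputs, the only obstruction to an inverse-polynomially conditioned trace is being very close to a junta without being one.

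**Limitations and Future Directions.** Our constants are large: the proof gives $t$ in the thousands for $s=2$, and $\alpha\le2^{-t}$. The results establish what is possible and do not supply a practical trace format. They also concern hypotheses of bounded fan-in. Two open problems are to obtain small constants, and to extend the characterization in Theorem 3 to many outputs.

## A PROOF OF LEMMA 1 (GENERATOR)

Choose primes $p\in[b/4,b/2]$ and $q\in[q_0,2q_0]$, where $q_0:=\max(\lceil\sqrt M\rceil,2K^2)$. Put
$$\Delta:=\lceil\log q/\log p\rceil,\qquad \ell_1:=\lceil\log_2K^2\rceil,\qquad \ell_2:=\lceil\log_2(K^2\Delta)\rceil,\qquad\ell:=\ell_1+\ell_2.$$
Then $\Delta=O(\log M/\log b)=O(b/\log b)$. For large $b$ we have $2^{\ell_1}\le q$, $2^{\ell_2}\le p$ and $p+\ell\le b$.

Read the address bits as two integers $A_1<2^{\ell_1}$ and $A_2<2^{\ell_2}$, viewed in $\mathbb F_q$ and $\mathbb F_p$ respectively. Label $p$ of the data bits as $\chi_a$, for $a\in\mathbb F_p$. Choose distinct polynomials $\varphi_1,\dots,\varphi_M$ over $\mathbb F_q$ of degree at most one. Choose distinct polynomials $\psi_z$, for $z\in\mathbb F_q$, over $\mathbb F_p$ of degree less than $\Delta$. Define
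$$E_z:=\chi_{\psi_z(A_2)},\qquad R_i:=E_{\varphi_i(A_1)}.$$

Compute each $E_z$ and each $R_i$ by a binary tree of multiplexers, using one address bit per level. To select between subtrees $F,F'$ with address bit $\sigma$, reuse $F$ if the two are the same function. Otherwise compute $F\oplus\sigma(F\oplus F')$ with three gates. The depth is $O(\ell)$, and the number of gates is at most
$$3q2^{\ell_2}+3M2^{\ell_1}=O(\sqrt M\log M+M)=O(M).$$

Under a fixed address, every multiplexer output equals one data bit. This gives (a).

For (b), consider at most $K$ indices $i$. At most $\binom K2<2^{\ell_1}$ values of $A_1$ make two of the $\varphi_i(A_1)$ collide. Fix another value. At most $\binom K2(\Delta-1)<2^{\ell_2}$ values of $A_2$ make two of the resulting $\psi_z(A_2)$ collide. Any other value completes the address.

For (c), if $F\ne F'$, then they equal different data bits under some address. Neither depends on $\sigma$. Hence $(\sigma,F,F')$ takes all eight values. The parent pairs $(F,F')$, $(\sigma,F\oplus F')$ and $(F,\sigma(F\oplus F'))$ therefore each take all four. □

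## B PROOF OF THEOREM 1

Throughout, $t:=n(\ell+K)+2r$. Lemmas 2–4 hold for any pool to which Lemma 1 applies, and for any decoder trees whose gates have at least two parents.

### B.1 Two Properties of a Cell

**Lemma 2.** *(a) For every $j^*\in[n]$ and any target values of $(w_j)_{j\ne j^*}$, some setting of the controls attains the targets for both values of $\pi$.*

*(b) Changing only the masks can add any vector of even weight to $(w_1,\dots,w_n)$.*

*Proof.* If $j^*=n$, set all routers to zero and the masks to the targets. If $j^*<n$, set only $\xi_{j^*}$ to one. Then $w_j=\mu_j$ for $j\notin\{j^*,n\}$, and $w_n=\mu_1\oplus\cdots\oplus\mu_r$. The free mask $\mu_{j^*}$ sets $w_n$. For (b), flipping $\mu_j$ flips exactly the messages $w_j$ and $w_n$. □

### B.2 Forcing a Local Pattern

A *run* evaluates the DAG on an input while overwriting some of the controls with arbitrary values. It is *$T$-admissible* if no overwritten control has a partial sum in $T$. Ordinary evaluations are admissible for every $T$, and (4) holds in every run.

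For a node set $T$, let $I(T)$ consist of the inputs that lie in $T$ or whose cell meets $T$. Then $|I(T)|\le|T|$.

We say that $T$ *closes* an output $v$ if, for every $j$, it meets column $(v,j)$ or the decoder path from $v_j$ to the root. If $|T|\le r<n$, this requires $T$ to contain a decoder gate of $v$. Such a set therefore closes at most $r$ outputs in $G$, and none in $G^\circ$.

**Lemma 3 (Forcing).** *Let $|T|\le r$, and let $\omega$ be a $T$-admissible run with input $x^*$. There is an assignment $P$ to at most $t$ inputs, all in $B\cup I(T)$, that assigns $I(T)$ as in $x^*$ and has the following property. If $x$ extends $P$, and each output closed by $T$ has the same value at $x$ as at $x^*$, then $V_T(x)=V_T(\omega)$.*

*Proof.* We first choose values for a bounded number of controls, and then realize them through the inputs.

**Choosing a spare column.** Call a cell *touched* if it meets $T$. Call column $(v,j)$ *requested* if it meets $T$, or if $v_j$ is a parent of the payload of a touched cell. The parents of a gate of $C$ are distinct, so each node of $T$ causes at most one request among the columns of any given $v$. As $|T|<n$, each $v$ has an unrequested column $j_v$.

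If $v$ is an output of $G$ that $T$ does not close, choose $j_v$ so that $T$ avoids both that column and its decoder path. This column is unrequested because $v$ is a sink of $C$.

Call $v$ *active* if it has a requested column or its decoder meets $T$. At most $2r$ nodes are active.

**Choosing targets.** Give each control of a touched cell its value in $\omega$ as a target. For each untouched cell of an active $v$, use Lemma 2(a) to choose targets under which its messages $w_j$, $j\ne j_v$, take their values in $\omega$, whatever the payload. At most $r+2rn^2$ cells are involved. Hence at most $K$ controls $i$ receive a target $\kappa_i$.

**Realizing the targets.** Call a block *touched* if it meets $I(T)$ or its generator has a gate in $T$. Each node of $T$ touches at most one block, so some block $h_0$ is untouched.

Let $P$ assign $I(T)$ as in $x^*$. In each block $h\ne h_0$, let $P$ copy from $x^*$ the address bits. Let it also copy the data bits read under that address by the targeted $R_i^h$ and by the generator gates in $T$. By Lemma 1(a), these nodes now take their values at $x^*$.

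In block $h_0$, use Lemma 1(b) to assign the address and at most $K$ data bits so that, for every targeted $i$,
$$R_i^{h_0}=\kappa_i\oplus\bigoplus_{h\ne h_0}R_i^h(x^*). \tag{6}$$
These assignments are compatible because block $h_0$ avoids $I(T)$. They involve at most $n(\ell+K)+2r=t$ inputs.

**Verification.** Let $x$ be as in the statement. Say that a node is *right* if its value at $x$ equals its value in $\omega$. Inputs and generator gates in $T$ are right. By (6), every targeted control equals its target.

If $T$ contains a partial sum of control $i$, then the cell of $i$ is touched and $i$ is not overwritten in $\omega$. Thus $\kappa_i=\bigoplus_hR_i^h(x^*)$. Equation (6) gives $R_i^{h_0}(x)=R_i^{h_0}(x^*)$, so this partial sum is right.

We now prove two claims for each $v$, by induction along $C$:

1. In each touched cell of $v$, the payload and all gates in (2) are right.
2. If $v$ is active, then all messages, column gates and shares of $v$ with index $j\ne j_v$ are right.

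The payload of a touched cell is either an input in $I(T)$ or a function of requested shares of earlier nodes. It is right in both cases. The controls of that cell are also right, which gives the first claim. For the second, the messages with $j\ne j_v$ are right in touched cells by the first claim, and in untouched cells by the choice of targets. The column gates and shares are XORs of these messages.

It remains to treat a decoder gate in $T$, belonging to an output $v$. This $v$ is active. If $T$ does not close $v$, the gate depends only on shares $v_j$ with $j\ne j_v$, so it is right. If $T$ closes $v$, the output has the same value at $x$ and $x^*$. By (4), the remaining share $v_{j_v}$ is right as well, and so is the whole decoder. □

Applying Lemma 3 to ordinary evaluations proves (i) and (ii) of Theorem 1. Each node of $C$ contributes $O(1)$ gates and $O(1)$ depth outside the generators. Lemma 1 then gives the stated bounds on size, depth and $t$. □

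### B.3 All Parent Configurations Occur

**Lemma 4.** *If a gate $u$ is not a decoder root, each configuration of $\mathrm{par}(u)$ occurs in a $\mathrm{par}(u)$-admissible run. If $u$ is a decoder root, the same holds, with any prescribed input $x^*$, for each configuration of parity $V_u(x^*)$.*

*Proof.* For generator gates, use Lemma 1(c). The parents of a gate in (5) are nonconstant functions of disjoint blocks, so they take all four configurations.

No other gate has a partial sum as a parent. For those gates we may therefore overwrite all controls freely. For a two-parent gate, it suffices that one parent is nonconstant and that the other can always be flipped while the first stays fixed.

- For a payload gate, both parents are shares, which are nonconstant by Lemma 2(b). Changing the masks of the later of $v',v''$ in topological order flips its share and leaves the other share fixed. By (3), all payloads are consequently nonconstant.
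- For the gate $\xi_j\pi$, flip $\xi_j$.
- For $w_j=\xi_j\pi\oplus\mu_j$, and for the gate adding $w_j$ to $\pi\oplus w_1\oplus\cdots\oplus w_{j-1}$, flip $\mu_j$.
- For a column gate, flip the newly added message through the masks of its own cell.

Finally, by Lemma 2(b) and (4), the shares of an output range over all vectors with the correct parity. The parents of a decoder gate are XORs of disjoint nonempty sets of shares, and these sets include all shares only at the root. This proves both decoder cases. □

## C PROOF OF THEOREM 2

By Lemma 3 and the relevant coverage condition, every pattern of width at most $s+1$ that occurs in an admissible run has probability at least $\alpha$. This includes all possible patterns of that width.

**(i)** Lemma 4 gives $\gamma\ge\alpha$. For decoder roots we use that Condition 2 makes each output nonconstant.

If $V_u$ is a function of $V_S$ on the whole cube, then $e(u,S)=0$. Otherwise two possible patterns agree on $S$ and differ on $u$. Every predictor errs on one of them, so $e(u,S)\ge\alpha$.

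**(ii)** Suppose that $A$ exhibits every possible pattern of width at most $s+1$, as the support of $D$ does. Let $\hat G$ reproduce the traces on $A$, and let its node $u$ have parents $S$ and truth table $\hat g$. If the true trace had $V_u(x)\ne\hat g(V_S(x))$ for some $x$, the same pattern on $S\cup\{u\}$ would occur in $A$. This contradicts consistency. Hence every true trace satisfies every gate of $\hat G$. By induction along a topological order of $\hat G$, the two DAGs have the same trace on every input.

**(iii)** There are $O(N^{s+1})$ possible patterns of width at most $s+1$. A sample of size $L$ misses a given one with probability at most $e^{-\alpha L}$. A union bound and the argument in (ii) finish the proof. □

## D PROOF OF THEOREM 3

Write $y$ for the output node.

For (i), let $S$ be the variables of a nearest $s$-junta. Then $e(y,S)=\delta_s$, which is positive because $D$ has full support. Also, some parent configuration of $y$ produces the rarer answer, and this configuration has probability at most $\delta_0$.

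For (ii), take $n=s^3$, so that $r\ge2s$. Use the complete $s$-ary tree of depth three as the decoder. Choose $\lfloor\sqrt d\rfloor$ disjoint pools $B_i$ of size $\lfloor\sqrt d\rfloor$, and let $G_i$ be the DAG built from $B_i$. Since $N\le d^c$, the width in Lemma 3 is bounded by a constant $t=t(s,c)$. Put
$$\alpha:=\rho^{2t},\qquad\beta_0:=\min(\delta_s,\alpha/2).$$
By Condition 3, an assignment to at most $2t$ inputs has probability at least $\alpha$, even conditionally on other inputs.

### D.1 Open and Closed Sets

Call $T$ *closed* if it closes $y$, and *open* otherwise. Lemma 3 gives:

(★) If $T$ is open and $|T|\le r$, each pattern on $T$ from a $T$-admissible run has probability at least $\alpha$.

Let $T$ be closed with $|T|\le s+1$. Identify each gate in an output column with the corresponding leaf. Then $T$ meets every leaf-to-root path of the decoder. Let $Q$ be a minimal subset with this property. The leaf sets below its members partition the leaves.

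If $Q$ contains a node at depth $h$, then $|Q|\ge1+h(s-1)$. Since $3s-2>s+1$, the set $Q$ contains no leaf. Thus $Q\subseteq T$ consists of decoder gates whose XOR is $V_y$. Since $2s-1>s$, if $|Q|\le s$ then $Q=\{y\}$ or $Q=\mathrm{par}(y)$.

In particular, $\mathrm{par}(y)$ is the only closed set of at most $s$ nodes that omits $y$.

### D.2 Coverage

For every gate other than $y$, the parent set is open. Its configurations have probability at least $\alpha$ by Lemma 4 and (★).

Fix a configuration $a$ of $\mathrm{par}(y)$, with parity $b$. Since $f$ is nonconstant, Lemmas 3 and 4 give, for each $i$, an assignment $P_i$ inside $B_i$ such that $P_i$ and $f=b$ together imply configuration $a$ in $G_i$. Call $i$ *bad for $a$* if
$$\Pr(P_i\text{ and }f=b)<\alpha\delta_0/4.$$

Suppose that $L:=\lceil8\alpha^{-1}\ln(2/\delta_0)\rceil$ indices are bad for $a$. Let $W$ count how many of their assignments $P_i$ hold. The pools are disjoint, so $W$ stochastically dominates $\mathrm{Bin}(L,\alpha)$. The Chernoff bound gives
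$$\Pr(W<\alpha L/2)\le e^{-\alpha L/8}\le\delta_0/2.$$
Since $\Pr(f=b)\ge\delta_0$, we get $\mathbb E[W\mathbf 1\{f=b\}]\ge L\alpha\delta_0/4$. This contradicts badness. Hence $\gamma(G_i,D)\ge\alpha\delta_0/4$ for all but $2^sL=O(d^{1/3})$ indices.

### D.3 Separation at the Output

We claim that all but $s+1$ of the $G_i$ satisfy
$$e(y,S)\ge\beta_0\quad\text{for every open }S\text{ with }|S|\le s. \tag{7}$$

Suppose instead that $s+2$ indices $i$ have an open set $S_i$ of size at most $s$ and a predictor $F_i=g_i(V_{S_i})$ with $\Pr(F_i\ne f)<\beta_0$. Put $I_i:=I(S_i)$, so $|I_i|\le s$. For distinct indices $i,j$ among these, $\Pr(F_i\ne F_j)<\alpha$.

Let $x,x'$ agree on $I_i\cup I_j$. Apply Lemma 3 in $G_i$ to the open set $S_i\cup I_j$ and the input $x$. Apply it in $G_j$ to $S_j\cup I_i$ and the input $x'$. The pools are disjoint, so the two assignments overlap only on $I_i\cup I_j$, where they agree.

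Their union has probability at least $\alpha$. On this event, $F_i$ equals the constant $F_i(x)$ and $F_j$ equals the constant $F_j(x')$. It follows that
$$F_i(x)=F_j(x').$$
Taking $x=x'$ shows that all the $F_i$ are the same function $F$. The same equation shows that $F$ depends only on $I_i\cup I_j$, for every pair $i\ne j$.

If $F$ had $s+1$ relevant variables, each $I_i$ would omit one of them. Two of the $s+2$ sets would then omit the same variable, which is impossible. So $F$ is an $s$-junta with $\Pr(F\ne f)<\delta_s$, a contradiction.

### D.4 Separation at Every Gate

Fix a $G_i$ satisfying (7), and consider a pair $(u,S)$. If $S\cup\{u\}$ is open, then (★) and the argument in Appendix C give $e(u,S)=0$ or $e(u,S)\ge\alpha$. Otherwise take $Q\subseteq S\cup\{u\}$ as in D.1, choosing $Q=\{y\}$ when $u=y$.

**Case 1: $u\in Q$.** Then $V_u\oplus V_y$ is a function of $V_S$, so $e(u,S)=e(y,S)$. This is zero if $S=\mathrm{par}(y)$. Otherwise $S$ is open and (7) applies.

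**Case 2: $u\notin Q$.** Then $S=\mathrm{par}(y)$ and $u\ne y$. We may assume that $V_u$ is nonconstant, and that an optimal predictor $g$ has error less than $\alpha$.

Start from an input on which $V_u$ has a prescribed value. Choose a cell of the output that does not contain $u$. Its masks can affect $u$ through at most $s$ of its messages, since $u$ can be downstream of the cell only as a column gate or a depth-two decoder gate. Each parent of $y$ lies above $s^2>s$ leaves. We can therefore choose, below each parent, one message that does not affect $u$.

Apply Lemma 2(b) to these $s$ messages. It shows that any $s-1$ parents of $y$ can be given any values while $V_u$ is unchanged. The resulting run is admissible for the set consisting of $u$ and those parents, and this set is open.

By (★), for every edge of the cube $\{0,1\}^s$ and each $b\in\{0,1\}$,
$$\Pr(V_S\text{ lies on the edge and }V_u=b)\ge\alpha.$$
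Thus $g$ is nonconstant on every edge, so it is parity or its negation. This means that $g(V_S)$ is $V_y$ or $1-V_y$. As $\{u\}$ is open, (7) gives
$$e(u,S)\ge e(y,\{u\})\ge\beta_0.$$

In all cases $e(u,S)$ is zero or at least $\beta_0$. Together with D.2 and D.3, this proves the theorem. □

## E PROOF OF THEOREM 4

**(i)** Group the intermediate nodes by their values on $A$. There are at most $2^{|A|}$ groups. Replace each node that is not topologically first in its group by a copy of the first. The new DAG reproduces the traces on $A$, so it computes $f$. Bypassing the copies leaves at most $2^{|A|}+1$ gates.

**(ii)** Put $j:=\lfloor\log_2N\rfloor\le d/2$. There are $2^{O(\sqrt N\log N)}<2^{2^j}$ fan-in-$s$ circuits on $j$ inputs with at most $\sqrt N+1$ gates. Choose a function $F$ computed by none of them, and set
$$f(x):=F(x_1,\dots,x_j)\oplus x_{j+1}\oplus\cdots\oplus x_d.$$
A multiplexer tree and a chain of XORs compute $f$ with $O(N)$ nodes. Fixing the last $d-j$ inputs to zero shows that $f$ needs more than $\sqrt N+1$ gates. By (i), every teaching set has size at least $\frac12\log_2N$.

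The final bound is immediate if $t\ge d/2$. Otherwise each assignment to $t$ inputs and the output has probability $2^{-t-1}$ under the uniform distribution. There are at most $(2d)^{t+1}$ such assignments. By a union bound, some set $A$ of at most $\lceil2^{t+1}(t+1)\ln(2d)\rceil$ inputs exhibits all of them. The uniform distribution on $A$ satisfies Condition 2, so $A$ is a teaching set by hypothesis. Therefore
$$\big\lceil2^{t+1}(t+1)\ln(2d)\big\rceil\ge\tfrac12\log_2N.\qquad\square$$
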